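# Optimal forgetting times of intrinsic filters on compact Lie groups, with applications to attitude estimation under outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-gain intrinsic filter stores only its estimate and corrects it by a function of the current innovation. It seems unable to tell an outlier from a large estimation error, and hence forced to choose between accuracy and quick recovery. We determine how severe this conflict is. The noises are isotropic Brownian increments of size $\sigma\to0$, and each measurement is independently replaced, with probability $0<p<1/2$, by an outlier whose density is bounded above and below. We minimize the total variation mixing time of the error over all gain functions with stationary mean square error at most $A\sigma^2$, for $A$ large enough. When the full state is measured on a compact connected group of dimension $d$, the minimum is of order $1/\sigma$ for $d=1$, of order $\log^2(1/\sigma)$ for $d=2$, and asymptotic to $\log\log(1/\sigma)/((1-p)\log(d/2))$ for $d\ge3$. For $d\ge2$, it suffices that $A$ exceed the value attained by the best constant linear gain that is told which measurements are outliers. All three regimes occur for an artificial horizon that measures one direction. There the fastest filters use the unobservable heading as a memory.

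## 1. Introduction

A recursive filter should forget a wrong initial condition, and it should then be accurate. With outliers these aims pull in opposite directions. A large innovation should be ignored if the measurement is wrong, and followed if the estimate is wrong.

Barrau and Bonnabel [1] introduced a class of filters on Lie groups whose correction is an *arbitrary* function $K$ of an invariant innovation. For fixed $K$ the error is a homogeneous Markov chain, and they give conditions under which it converges in total variation. In their artificial horizon, large innovations are clipped rather than discarded, on the grounds that discarding them would prevent convergence from a distant initialization. Optimizing the stationary error then leads to corrections of at most $3.5\times10^{-4}$ rad, so removing an error of one radian takes nearly three thousand steps.

This suggests a question which, to our knowledge, has not been asked: *among all gain functions of a given stationary accuracy, how fast can the filter forget?*

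In robust filtering, the conflict is known as that between additive and innovation outliers. Bounded and redescending corrections go back to Masreliez and Martin [2]. Recent variants include weighted updates [3] and iterated saturation, which has a steady-state form [4]. The closest discussion is that of Ruckdeschel [5], who presents one-step minimax properties of clipping, observes that the two kinds of outliers cannot be distinguished immediately, and handles both with a second filter and a window of past innovations. A fixed-gain intrinsic filter has no such storage.

We show that it does not need any: it can record what it has seen in the fine position of its own estimate. Signalling through the state by quantization is the idea behind Witsenhausen's counterexample [6], developed with multipoint quantizers in [7] and with lattices in [8]. Those problems have two stages and two controllers. Here one time-invariant function writes and reads the signal over an unbounded number of scales, and it must also repair the damage done when an outlier imitates the signal.

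The paper is organized as follows. Section 2 sets up a model with isotropic noises of size $\sigma$ and independent diffuse outliers of probability $p<1/2$. Section 3 introduces *relay gains*, which discard all but a small fraction of the outliers and nevertheless recover quickly from any initial error. Section 4 gives lower bounds and matching relays. With $L=\log(1/\sigma)$, and a mean square error at most $A\sigma^2$ for $A$ large enough, the optimal forgetting times are:

| Measurement | Gains allowed | Optimal forgetting time |
|---|---|---|
| Full state, $d=1$ | all | $\asymp 1/\sigma$ |
| Full state, $d=2$ | all | $\asymp L^2$ |
| Full state, $d\ge3$ | all | $\sim \log L/((1-p)\log(d/2))$ |
| Vertical direction | radial, as in [1] | $\asymp 1/\sigma$ |
| Vertical direction | root mean square rotation $O(\sigma)$ | $\asymp L^2$ |
| Vertical direction | all | $\sim \log L/((1-p)\log 2)$ |

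The longer proofs are in the Appendix.

## 2. Problem setting

### 2.1 Considered model

A group $G$ acts by isometries on a measurement space $M$, of dimension $d$ and with base point $o$. We consider two cases.

- **(F) Full measurement.** $G$ is a compact connected Lie group with a bi-invariant metric, acting on $M=G$ by left multiplication, and $o=I$. An example is attitude estimation on $SO(3)$ with a star tracker.
- **(H) Artificial horizon.** $G=SO(3)$ with the rotation angle metric, $M=S^2$, and $o$ is the vertical. The measurement is the direction of the accelerometer output, which is all that the gain of [1] uses.

Let $dz$, or vol, be the invariant probability measure on $M$. Write $|x|=\operatorname{dist}(x,o)$, and let $\|g\|$ be the distance from $I$ to $g$ in $G$. Then
$$\operatorname{dist}(gx,x)\le\|g\|,\qquad \big||gx|-|x|\big|\le|go|. \tag{1}$$
We denote by $[x\to y]$ an element of norm $\operatorname{dist}(x,y)$ mapping $x$ to $y$. It is $yx^{-1}$ in case (F) and a shortest rotation in case (H). All choices are made measurably.

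Fix $q,r>0$, $0<p<1/2$ and $\Lambda\ge1$. The state follows $\chi_{n+1}=W_n\chi_n\Omega_n$. The inputs $\Omega_n$ are known, and the $W_n$ are independent copies of Brownian motion on $G$ at time $q\sigma^2$. Independently at each step, the measurement $Y_n$ is of one of two types.

- With probability $1-p$ it is *regular*: it is a Brownian motion on $M$ started at $\chi_n^{-1}o$ and run for time $r\sigma^2$.
- With probability $p$ it is an *outlier*, with density $\varphi(\chi_n^{-1}o,\cdot)$. Here $\varphi(gx,gy)=\varphi(x,y)$ and $1/\Lambda\le\varphi\le\Lambda$.

### 2.2 Error equation

A *gain* is a Borel map $K:M\to G$ with $K(o)=I$. It may depend on $\sigma$. The associated filter of [1] is
$$\hat\chi'_{n}=\hat\chi_{n-1}\Omega_{n-1},\qquad z_n=\hat\chi_n'Y_n,\qquad \hat\chi_n=K(z_n)\hat\chi'_n .$$
Put $u_n=\hat\chi_n\chi_n^{-1}o$ and $u'_n=\hat\chi'_n\chi_n^{-1}o$. This is the full error in case (F) and the tilt error in case (H).

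The sequence $(u_n)$ is a Markov chain, whose kernel we call $P$. First, $u'_n$ is a Brownian step from $u_{n-1}$. Next, $z_n$ is either a Brownian step from $u'_n$ or has density $\varphi(u'_n,\cdot)$. Finally, $u_n=K(z_n)u'_n$.

Let $w_n=\operatorname{dist}(u_{n-1},u'_n)$. Let $v_n=\operatorname{dist}(u'_n,z_n)$ at regular steps and $v_n=0$ at outliers. By homogeneity, the triples (type, $w_n,v_n$) are i.i.d., each independent of the past. At a regular step,
$$\operatorname{dist}\big(u_n,K(z_n)z_n\big)=v_n. \tag{2}$$

The space $M$ has nonnegative curvature. For $\sigma\le1$, the densities $h$ of both Brownian steps therefore obey the Li–Yau bounds [9]
$$c\sigma^{-d}e^{-C\operatorname{dist}(x,y)^2/\sigma^2}\le h(x,y)\le C\sigma^{-d}e^{-c\operatorname{dist}(x,y)^2/\sigma^2}, \tag{3}$$
and Laplacian comparison gives
$$\mathbb E|u_n'|^2\le\mathbb E|u_{n-1}|^2+dq\sigma^2. \tag{4}$$

### 2.3 Performance criteria

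By (3) and Doeblin's theorem, every gain has a unique stationary law $\pi_K$. Its mean square error and its *forgetting time* are
$$\operatorname{MSE}(K)=\int|x|^2\,\pi_K(dx),\qquad T(K)=\min\Big\{n:\ \sup_x\|P^n(x,\cdot)-\pi_K\|_{TV}\le\tfrac14\Big\}.$$
For a given class of gains, let $T^*(A,\sigma)$ be the least $T(K)$ subject to $\operatorname{MSE}(K)\le A\sigma^2$.

As a benchmark, consider in $\mathbb R^d$ the linear filter with constant gain $\kappa$ that is told which measurements are outliers and skips them. Its best stationary mean square error is $A_*\sigma^2$, where
$$A_*=\min_{0<\kappa\le1}\ d\,\frac{\theta q+(1-p)\kappa^2r}{1-\theta},\qquad \theta=p+(1-p)(1-\kappa)^2. \tag{5}$$
From now on $\kappa$ is a minimizer, $L=\log(1/\sigma)$, and $\sigma$ is small.

## 3. A class of relay gains

### 3.1 Preliminary: clipped gains

Let $z^-$ be obtained by moving $z$ towards $o$ by $\min(|z|,\rho\sigma)$ along a minimizing geodesic, and set $K(z)=[z\to z^-]$. In case (H) this is, almost everywhere, a member of the family used in [1].

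**Proposition 1.** *For a large enough constant $\rho$, there are constants $A_0,C$ such that $\operatorname{MSE}(K)\le A_0\sigma^2$ and $T(K)\le C/\sigma$.*

*Proof.* By (1) and (2), $|u_n|\le\max(|u_{n-1}|+\sigma\xi_n,\ v_n)$. Here $\sigma\xi_n=w_n+2v_n-\rho\sigma$ at regular steps, and $\sigma\xi_n=w_n+\rho\sigma$ at outliers. The $\xi_n$ are sub-Gaussian uniformly in $\sigma$, with mean at most $C-(1-2p)\rho<-1$.

For a small constant $t>0$, the function $V(x)=e^{t|x|/\sigma}$ thus satisfies $PV\le\lambda V+C$ with $\lambda<1$. Hence $\pi_K(V)\le C$, which bounds the MSE.

By (3), $P$ is minorized on each sublevel set of $V$, uniformly in $\sigma$. Harris' theorem in the form of [10] gives $\|P^n(x,\cdot)-\pi_K\|_{TV}\le C_1\lambda_1^nV(x)$, where $C_1$ and $\lambda_1<1$ depend only on the drift and minorization constants. Finally, $V\le e^{C/\sigma}$. ∎

### 3.2 Proposed gains

The following rough count motivates the construction. Suppose the innovation has been steered close to a net of mesh $R\sigma$. The next regular innovation will again be close to the net, whereas an outlier lands there with probability about $R^{-d}$. The gain may therefore jump from this net to one of mesh $R'\sigma$ at a mean square cost of about $R'^2R^{-d}\sigma^2$. This is affordable when $R'\ll R^{d/2}$.

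Assume $d\ge2$, fix $0<\varepsilon<1/4$, and set
$$\rho=1/\varepsilon,\qquad\gamma=\frac1{20d},\qquad a=\sigma^{1-\gamma},\qquad b=\sigma^{1-2\gamma},\qquad \ell=\sigma^{3/4}.$$
Constants $c,C$ do not depend on $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$, and the meaning of "small $\sigma$", may depend on $\varepsilon$ and on the other fixed parameters.

**Definition 1.** A *relay* is a finite family of points $y\in M$, not necessarily distinct, called *stations*. Each station has a *level* in $\{1,\dots,J\}$ and a *move* $g_y\in G$. We require that $|g_yy|\le|y|$, and that $g_yy$ be either $o$ or a designated station of higher level. The levels have radii $\rho\sigma\le f_1\le\dots\le f_J\le b$, and $f_y$ denotes the radius of the level of $y$.

An outlier that triggers $g_y$ throws a small error to a predictable place, near $g_yo$. We prepare for this as follows. For each station with $|g_yo|\ge\sigma^{4/5}$, add two *return stations*, of level $J+1$ and radius $b$: one at $g_yo$ with move $g_y^{-1}$, and one at $g_y^{-1}o$ with move $g_y$.

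**Definition 2.** The *relay gain* is given by the first applicable rule.

1. If $|z|\le\rho\sigma$, then $K(z)=[z\to(1-\kappa)z]$, in normal coordinates at $o$.
2. If $|z|\le\ell$, then $K(z)=[z\to o]$.
3. If $\operatorname{dist}(z,y)\le f_y$ for some station, return stations included, take the highest level at which this happens and the nearest station $y$ of that level. If $\operatorname{dist}(z,y)\le\rho\sigma$, set $K(z)=g_y[z\to y]$ and say that $y$ *fires*. Otherwise set $K(z)=[z\to y]$.
4. In all other cases, $K(z)=I$.

In particular,
$$|K(z)z|\le|z|+b. \tag{6}$$

The disturbance that outliers cause at scale $f$ is measured by
$$\omega(f)=\int\min\Big(1,\frac{\sigma+\|K(z)\|}{f}\Big)dz .$$
We make three assumptions.

- **(R1)** $J\le L^3$, and the stations of level 1 are $R\sigma$-dense in $M$, with $R$ independent of $\sigma$.
- **(R2)** $\sum_y\big((\rho\sigma)^d|g_yo|^2+f_y^{d+2}\big)\le\varepsilon\sigma^2$, the sum being over levels $1,\dots,J$.
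- **(R3)** $\sum_{j\le J}\omega(f_j)\le\sqrt\varepsilon$ and $\omega(a)\le\sigma^{\gamma/3}$.

**Lemma 1.** *Under (R2), for small $\sigma$,*
$$\mathcal E:=\int|K(z)o|^2dz\le C\varepsilon\sigma^2,\qquad \operatorname{vol}\{K\ne I\}\le C\varepsilon,\qquad\omega(\rho\sigma)\le C\varepsilon.$$
*The ball $\{|z|\le\ell\}$ and the balls of radius $b$ around the return stations have total volume $O(\sigma^{3/10})$. If (R2) holds with $\|g_y\|$ in place of $|g_yo|$, then also $\int\|K\|^2\le C\varepsilon\sigma^2$.*

*Proof.* A station contributes at most $C((\rho\sigma)^d|g_yo|^2+f_y^{d+2})$ to $\mathcal E$. The return stations at most triple the sum of the first terms. By (R2) they number at most $2\sigma^{2/5-d}$. Their balls thus have total volume $O(\sigma^{3/10})$, and their second terms sum to $O(\sigma^{3/10}b^2)=o(\sigma^2)$. Rules 1 and 2 contribute $O(\ell^{d+2})=o(\sigma^2)$. The same computation applies to $\|K\|$.

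The balls of the other stations have total volume at most $C\sum f_y^d\le C\varepsilon^3$. Finally, $\omega(\rho\sigma)\le\varepsilon+\operatorname{vol}\{K\neq I\}$. ∎

**Theorem 1.** *Let $d\ge2$, $A>A_*$ and $\delta>0$, and let $\varepsilon$ be small enough. If (R1)–(R3) hold for all small $\sigma$, then for all small $\sigma$*
$$\operatorname{MSE}(K)\le A\sigma^2,\qquad T(K)\le(1+\delta)\frac{J}{1-p}+O(1).$$

The proof is given in Appendix A.

## 4. Optimal forgetting times

### 4.1 Lower bounds

Accuracy limits the gain in mean square.

**Lemma 2.** *If $\operatorname{MSE}(K)\le A\sigma^2$, then $\int|K(z)o|^2dz\le\Lambda p^{-1}(4A+2dq)\sigma^2$.*

*Proof.* We have $|K(z_n)o|\le|u_n|+|u'_n|$, and the law of $z_n$ dominates $(p/\Lambda)\,dz$. Take second moments in the stationary regime and use (4). ∎

In case (H), call $K$ *radial* if $|K(z)o|$ depends only on $|z|$. This includes the gains of [1], and every gain that is equivariant under rotations about the vertical. Given a constant $B>0$, call $K$ *quiet* if $\int\|K\|^2\le B\sigma^2$.

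In case (F) we have $\|g\|=|go|$, so accurate gains are automatically quiet for some $B$. In case (H), quietness also asks that outliers not disturb the heading much.

**Theorem 2.** *Fix $A,B>0$ and assume $\operatorname{MSE}(K)\le A\sigma^2$. As $\sigma\to0$, the following bounds hold uniformly in $K$.*

*(a) In case (F) with $d=1$, and in case (H) with $K$ radial, $T(K)\ge c/\sigma$.*

*(b) If $d=2$ and $K$ is quiet, $T(K)\ge cL^2$.*

*(c) Let $\mu=d/2$ in case (F) with $d\ge3$, and $\mu=2$ in case (H). Then*
$$T(K)\ge(1-o(1))\frac{\log L}{(1-p)\log\mu}.$$

The proof is given in Appendix B.

### 4.2 Application to attitude estimation

**Theorem 3.** *Consider case (F), with all gains allowed. Let $A\ge A_0$ if $d=1$, and $A>A_*$ if $d\ge2$. As $\sigma\to0$,*
$$T^*\asymp\frac1\sigma\quad(d=1),\qquad T^*\asymp\log^2\frac1\sigma\quad(d=2),\qquad T^*\sim\frac{\log\log(1/\sigma)}{(1-p)\log(d/2)}\quad(d\ge3).$$

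On $SO(3)$ the optimal time is thus asymptotic to $\log\log(1/\sigma)/((1-p)\log\frac32)$, whatever the required accuracy $A>A_*$. The construction uses a geometric fact, valid in both cases (F) and (H).

**Lemma 3.** *There is $\bar\Delta\in(0,1]$ with the following property. If $\Delta\le\bar\Delta$ and $S$ is a maximal $\Delta$-separated set, every $x\in M$ can be joined to $S\cup\{o\}$ by a geodesic of length at most $10\Delta$ along which $|\cdot|$ does not increase.*

*Proof.* If $|x|\le10\Delta$, go to $o$. Otherwise, follow a minimizing geodesic from $x$ to $o$ for a length $4\Delta$, and pick $y\in S$ within $\Delta$ of the point reached.

Let $x_t$ be the minimizing unit speed geodesic from $x$ to $y$. It has length at most $5\Delta$, and for small $\bar\Delta$ it makes an angle at most $\pi/3$ with the first geodesic. So $|x_t|^2$ has initial slope at most $-|x|$. In nonnegative curvature $|x_t|^2-t^2$ is concave, so the slope remains at most $-|x|+2t\le0$. ∎

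*Proof of Theorem 3.* The lower bounds follow from Lemma 2 and Theorem 2. The upper bound for $d=1$ is Proposition 1. Let $d\ge2$.

Take scales $R=R_1<R_2<\cdots$ and integers $m_i\ge1$, to be specified. Let $i_*$ be the last index with $R_{i}\sigma\le\bar\Delta$. For $i\le i_*$, let $S_i$ be a maximal $R_i\sigma$-separated set; it has at most $C(R_i\sigma)^{-d}$ points. For $i<i_*$, join each point of $S_i$ to $S_{i+1}\cup\{o\}$ by Lemma 3. Join each point of $S_{i_*}$ to $o$ by a minimizing geodesic. Every path from $S_i$ has length at most $CR_{i+1}\sigma$.

Cut each path from $S_i$ into $m_i$ equal segments. The origin of the $k$-th segment is a station of level $m_1+\dots+m_{i-1}+k$ and radius $\sigma R_i^\gamma$. Its move is the shortest element taking it to the end of the segment. For $R^\gamma\ge\rho$ this is a relay.

Suppose that, for a small enough constant $c$,
$$\rho^d\sum_{i\le i_*}\frac{R_{i+1}^2}{m_iR_i^d}+\sum_{i\le i_*}\frac{m_i}{R_i^\gamma}\le c\,\varepsilon. \tag{7}$$
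Since $\gamma(d+2)-d\le-\gamma$, assumption (R2) then holds with $\|g_y\|$ in place of $|g_yo|$. Lemma 1 gives $\int\|K\|^2\le C\varepsilon\sigma^2$, so $\omega(f)\le C\sigma/f$. Assumption (R3) follows from the second sum in (7).

For $d\ge3$, take $m_i=1$ and $R_{i+1}=R_i^\alpha$ with $1<\alpha<d/2$. Then (7) holds for a large constant $R$, and $J=\log L/\log\alpha+O(1)$. Apply Theorem 1, and let $\alpha\to d/2$ and $\delta\to0$.

For $d=2$, take $R_{i+1}=2R_i$ and $m_i=\lceil\bar m\min(i^2,L)\rceil$. Since $i_*\le2L$, the first term of (7) is at most $16\rho^2/\bar m$. Choose $\bar m$ large and then $R$ large. Then (7) holds and $J=O(L^2)$, so Theorem 1 applies. ∎

### 4.3 Heading as memory: application to the artificial horizon

**Theorem 4.** *Consider case (H). As $\sigma\to0$:*

*(a) over radial gains, $T^*\asymp1/\sigma$ for every $A\ge A_0$;*

*(b) over quiet gains, $T^*\asymp\log^2(1/\sigma)$ for every $A>A_*$ and $B>0$;*

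*(c) over all gains, $T^*\sim\dfrac{\log\log(1/\sigma)}{(1-p)\log2}$ for every $A>A_*$.*

So clipping has the optimal order among radial gains, and is far from optimal in the full class. A rotation about the vertical leaves the estimated vertical unchanged, but it changes the frame in which the next innovation is read. Part (c) exploits this, at the expense of the heading.

*Proof.* The lower bounds are Theorem 2. The upper bound in (a) is Proposition 1. For (b), use the relay just built for $d=2$, which satisfies $\int\|K\|^2\le C\varepsilon\sigma^2$.

For (c), fix $1/2<\beta<1$ and a small constant $\Delta_*$. Put $\Delta_i=\sigma^{\beta^i}$, and let $i_*$ be the first index with $\Delta_i\ge\Delta_*$. Then $\Delta_{i_*}<\Delta_*^\beta$. Fix a meridian, and let $\Gamma_i$ be the set of its points whose colatitude is a multiple of $\Delta_i$. The relay is as follows.

- Level 1 is a maximal $R\sigma$-separated set. A move turns about the vertical by at most $\sigma^{1-\gamma/2}$ and then lowers the colatitude by less than $\sigma$, so as to reach level 2.
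- Level 2 consists of the points whose colatitude is a multiple of $\sigma$ and whose longitude, in $[0,2\pi)$, is a multiple of $\sigma^{1-\gamma/2}$. There are $O(\sigma^{\gamma/2-2})$ of them. A move turns about the vertical onto $\Gamma_0$, so it has $|g_yo|=0$.
- For $0\le i<i_*$, level $3+i$ is $\Gamma_i$. A move is the shortest rotation that rounds the colatitude down to $\Gamma_{i+1}$.
- The points of $\Gamma_{i_*}$ form one level each, in order of decreasing colatitude. Each is moved to the next by the shortest rotation. The last is $o$, with move $I$.

The radii are $\rho\sigma$ at levels 1 and 2, and $b$ afterwards. We have $J=\log L/\log(1/\beta)+O(1)$, and (R1) holds.

The left side of (R2), divided by $\sigma^2$, is at most
$$C\rho^4R^{-2}+C\rho^2\Big(\sum_{i<i_*}\Delta_i^{2\beta-1}+\Delta_{i_*}\Big)+o(1).$$
The sum is at most $\sum_{k\ge0}\Delta_*^{(2\beta-1)\beta^{-k}}$. Hence (R2) holds for $R$ large and $\Delta_*$ small.

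By Lemma 1 and the counts above, outside a set of volume $O(\sigma^{\gamma/2})$ the gain is either $I$ or determined by level 1. There $\|K\|\le2\sigma^{1-\gamma/2}$, so $\omega(a)=O(\sigma^{\gamma/2})$. It follows that
$$\sum_j\omega(f_j)\le2\omega(\rho\sigma)+J\omega(a)\le C\varepsilon+o(1),$$
which gives (R3). Apply Theorem 1, and let $\beta\to1/2$ and $\delta\to0$. ∎

## 5. Conclusion

For isotropic noises and independent diffuse outliers, slow recovery is not inherent in fixed-gain intrinsic filters once the measurement has two or more dimensions. On $SO(3)$, a gain function can approach the accuracy of a constant linear gain that knows the outliers, and still forget any initial error in doubly logarithmic time. The leading constant of that time is optimal.

The results are asymptotic, and we have not evaluated relay gains at realistic noise levels. Independence of the outliers matters, since a persistent false measurement looks like a true change of attitude. The lower bounds do not cover filters that have an additional register, or horizons that also test the norm of the accelerometer output. We leave open the range $A\le A_*$ and the leading constant in the $\log^2$ regime.

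## Appendix A. Proofs of the results of Section 3

We prove Theorem 1. It suffices to obtain the factor $1+6\delta$ for $\delta<1/20$. Let $N=\lceil L^5\rceil$.

Say that the filter *locks* at time $n$ if the measurement is regular and $|K(z_n)z_n|\le\rho\sigma$. Every regular measurement with $|z_n|\le\ell$ produces a lock. Call an outlier *violent* if $\|K(z_n)\|>a$. Call a step *calm* if $w_n,v_n\le\sigma L$ and it is not a violent outlier. By (3) and (R3), the first $N$ steps are all calm with probability $1-o(1)$.

A calm lock leaves $|u_n|\le a$, and a calm outlier moves the error by at most $2a$. Since $3Na\ll\ell$, induction gives:

**(S)** After a calm lock, and throughout at most $N$ further calm steps, every regular measurement locks and $|u_n|,|u_n'|\le3Na$.

### A.1 Forgetting time

**Lemma 4.** *For $\varepsilon$ small enough, from any initial state, the filter locks by time $n_*=(1+6\delta)J/(1-p)+O(1)$ with probability at least $1-\delta$.*

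*Proof.* Give each regular measurement a *rank*. The rank is $\infty$ under rules 1 and 2, and when a station fires to $o$. Otherwise, under rule 3, it is the level of the station to which $z$ is sent. Under rule 4 it is $0$. Rank $\infty$ implies a lock.

By (R1) and (3), at each step the following event has conditional probability at least $c(R)>0$: the measurement is regular, $u'_n$ is within $\sigma$ of level 1, and $v_n\le\sigma$. The rank is then at least 1. Let $n_0$ be the first such time. Outside an event of probability $\delta/4$, we have $n_0=O(1)$.

Let $n_1<n_2<\cdots$ be the subsequent regular times. Set $\zeta_0=v_{n_0}$ and
$$\zeta_i=v_{n_i}+\sum_{n_{i-1}<n\le n_i}w_n+\sum_{n_{i-1}<n<n_i}\|K(z_n)\|.$$
By (1) and (2),
$$D_i:=\operatorname{dist}\big(z_{n_i},K(z_{n_{i-1}})z_{n_{i-1}}\big)\le\zeta_{i-1}+\zeta_i .$$
The function $\min(1,\cdot/f)$ is subadditive, and $n_i-n_{i-1}$ is geometric. Therefore, conditionally on the past up to $n_{i-1}$,
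$$\mathbb P(\zeta_i>f/2)\le C\omega(f). \tag{8}$$

Suppose the rank at $n_{i-1}$ is a finite $j\ge1$. Because higher levels have priority, the next rank is at least $j$ if $D_i\le f_j$, and at least $j+1$ if $D_i\le\rho\sigma$.

Let $F_i$ count the indices $k\le i$ with $\zeta_k>\rho\sigma/2$. By (8) and Lemma 1, the corresponding indicators are dominated by i.i.d. Bernoulli variables of mean $C\varepsilon$. The maximal inequality for averages shows that $F_i\le\delta i$ for all $i$, outside an event of probability $C\varepsilon/\delta$. Put $f_{J+1}=b$. By (8) and (R3), outside an event of probability $C\sqrt\varepsilon$ we also have $\zeta_i\le f_{\lceil i/2\rceil}/2$ for $1\le i\le2J+2$.

When both properties hold, we claim that until rank $\infty$ is reached, the rank at $n_i$ is at least
$$1+i-2F_i\ge1+(1-2\delta)i .$$
Indeed, by induction the rank at $n_{i-1}$ is at least $\lceil i/2\rceil$, while $D_i\le f_{\lceil i/2\rceil}$. So the rank does not fall. It rises unless $\zeta_{i-1}$ or $\zeta_i$ exceeds $\rho\sigma/2$, and this exception occurs at most $2F_i$ times up to index $i$.

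Finite ranks are at most $J+1$. A lock thus occurs by $i=\lceil(J+1)/(1-2\delta)\rceil\le 2J+2$. By the law of large numbers, $n_i-n_0\le(1+\delta)i/(1-p)+O(1)$ outside an event of probability $\delta/4$. ∎

From any $x$ with $|x|\le\ell/2$, a regular step with $w,v\le\sigma$ leads to $|u_1|\le(\rho+1)\sigma$. By (3), the law of $u'_2$ then dominates a fixed multiple of the uniform law on $\{|x|\le\sigma\}$. Hence $P^2(x,\cdot)\ge c(\varepsilon)\nu$ for all such $x$, with a common probability measure $\nu$.

Run one copy of the chain from an arbitrary point and one from $\pi_K$. From time $n_*$ on, use this minorization to attempt a coupling every two steps. By Lemma 4 and (S), each copy stays in $\{|x|\le\ell/2\}$ during $[n_*,N]$ with probability at least $1-\delta-o(1)$. After $O(1)$ attempts the copies differ with probability at most $3\delta+o(1)<1/4$. Thus $T(K)\le n_*+O(1)$.

### A.2 Large stationary errors

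**Lemma 5.** *For small $\sigma$, $\int_{|x|>\ell/2}|x|^2\,\pi_K(dx)\le C\varepsilon\sigma^2$.*

*Proof.* Run the stationary chain for $N$ steps. By Lemma 4 and (R1), each block of $CL^3$ steps contains a lock with conditional probability at least $1/2$. Outside an event of probability $O(\sigma^3)$, which we discard, there is therefore a lock at some time $\tau\le N$, and all $w_n,v_n$ are at most $\sigma L$.

Let $X_n=|K(z_n)o|$ at outliers and $X_n=0$ otherwise. By (1), (2) and (6),
$$|u_N|\le2Nb+\sum_{\tau<n\le N}X_n. \tag{9}$$
Suppose $|u_N|>\ell/2$, and let $t\in(\tau,N]$ maximize $X_t$. Since $Nb\ll\ell$, we have $X_t\ge\ell/(4N)\ge2\sigma^{4/5}$ and $|u_N|\le2NX_t$. In particular, step $t$ is violent. We bound the contribution of three cases to $\mathbb E|u_N|^2$.

*Case 1: another step $t'\le N$ is violent.* For fixed $t\ne t'$, successive conditioning gives $\mathbb E[X_t^2\mathbf 1_{t'\text{ violent}}]\le\Lambda^2\mathcal E\,\omega(a)$. The contribution is at most $4N^4\Lambda^2\mathcal E\,\omega(a)=o(\sigma^2)$.

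*Case 2: $|z_t|\le\ell$.* Then $X_t\le\ell$, and the contribution is at most $CN^3\ell^{d+2}=o(\sigma^2)$.

*Case 3: $t$ is the only violent step, and $|z_t|>\ell$.* Since $X_t>b$, some station $y$ fires, and $|g_yo|\ge X_t-\rho\sigma\ge\sigma^{4/5}$. Hence $g_yo$ is a return station. This holds also when $y$ is itself a return station, because those were added in pairs. By (S), $u_t$ is within $4Na$ of $g_yo$.

All later steps are calm. Until the next lock, each regular innovation is therefore within $7Na\le b$ of a return station. It either produces a lock or is sent onto a return station. In particular, two consecutive regular steps with $w,v\le\sigma$ produce a lock, since $3\sigma\le\rho\sigma$.

By (S), a new lock would contradict $|u_N|>\ell/2$. So no such pair of steps occurs in $(t,N]$. For fixed $t$, this event is independent of $X_t$ and has probability at most $Ce^{-c(N-t)}$. Moreover, (9) now gives $|u_N|\le2Nb+Na+X_t\le2X_t$. The contribution is at most
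$$\sum_{t\le N}4\Lambda\mathcal E\cdot Ce^{-c(N-t)}\le C\varepsilon\sigma^2. \qquad ∎$$

### A.3 Mean square error

Let $m=\operatorname{MSE}(K)$, and consider one step of the stationary chain.

At an outlier, (1) gives $|u_1|\le|u'_1|+|K(z_1)o|$. By Lemma 1, the conditional mean of $|u_1|^2$ is at most $(1+\sqrt\varepsilon)|u_1'|^2+C\sqrt\varepsilon\,\sigma^2$.

At a regular step, we claim that
$$\mathbb E\big[|u_1|^2\mathbf 1_{|z_1|\le\ell}\,\big|\,u_1'\big]\le\big((1-\kappa)^2+C\varepsilon\big)|u_1'|^2+(\kappa^2dr+C\varepsilon)\sigma^2. \tag{10}$$

If $|u'_1|>\rho\sigma/2$, then (2) gives $|u_1|\le(1-\kappa)|u'_1|+2v_1$ on $\{|z_1|\le\ell\}$. Since $\sigma\le2\varepsilon|u'_1|$, (10) follows.

Suppose instead that $|u'_1|\le\rho\sigma/2$. Under rule 2 we have $|u_1|=v_1>\rho\sigma/2$, which contributes at most $C\varepsilon\sigma^2$ by (3). Under rule 1, in normal coordinates, $u_1=(1-\kappa)u'_1-\kappa(z_1-u'_1)+o(\sigma)$, and $u_1/\sigma$ is bounded. Also $(z_1-u'_1)/\sigma$ converges in law to $\mathcal N(0,rI)$, uniformly over these $u'_1$. This proves (10).

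Finally, consider a regular step with $|z_1|>\ell$. Outside an event of probability $O(\sigma^3)$, we have $|u_0|>\ell/2$, and $|u_1|\le2|u_0|$ by (6). By Lemma 5 these steps contribute at most $C\varepsilon\sigma^2$.

Adding the three contributions and using (4),
$$m\le(\theta+C\sqrt\varepsilon)(m+dq\sigma^2)+\big((1-p)\kappa^2dr+C\sqrt\varepsilon\big)\sigma^2 .$$
Since $\theta<1$, (5) yields $m\le(A_*+C\sqrt\varepsilon)\sigma^2$ for small $\varepsilon$. This completes the proof of Theorem 1. ∎

## Appendix B. Proofs of the results of Section 4.1

Here constants may depend on $A$ and $B$. We measure displacements in one of two ways.

- In case (F), and for part (b), put $s(x,y)=\operatorname{dist}(x,y)$, $k(z)=\|K(z)\|$ and $d'=d$.
- In case (H), for parts (a) and (c), put $s(x,y)=\big||x|-|y|\big|$, $k(z)=|K(z)o|$ and $d'=1$.

In both, $s$ is a pseudometric bounded by dist. By (1), together with Lemma 2 or quietness,
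$$s(K(z)x,x)\le k(z),\qquad\int k^2\le C\sigma^2,\qquad\operatorname{vol}\{x:s(x,y)\le\Delta\}\le C\Delta^{d'}. \tag{11}$$

Take $u_0$ uniform on $M$, except in the radial case of (a), where $u_0$ is a point of the equator. Put $Z_t=s(u_t,u_0)$. If $n\ge T(K)$, then $\mathbb P(|u_n|\le\sqrt\sigma)\ge3/4-A\sigma$. Since $Z_n\ge|u_0|-|u_n|$, there is a constant $c_0\in(0,\pi/4]$ such that
$$\mathbb P(Z_n\ge c_0)\ge\tfrac12\qquad\text{for all }n\ge T(K). \tag{12}$$

### B.1 Proof of Theorem 2(c)

We show that the displacement grows at most doubly exponentially, as in distance bounds for scale-free percolation [11].

Fix $\delta\in(0,1)$ and let $n=\lfloor(1-\delta)\log L/((1-p)\log\mu)\rfloor$. With probability $1-o(1)$, the number $j$ of regular measurements up to time $n$ satisfies $\mu^j\le L^{1-\delta/2}$. Condition on such a sequence of types. Define $\Delta_0=\sigma L^2$ and
$$\Delta_t=\begin{cases}2\Delta_{t-1}&\text{at an outlier},\\ L\,\sigma^{1-d/2}\Delta_{t-1}^{d'/2}&\text{at a regular step}.\end{cases}$$

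For $t\le n$, induction gives
$$\log(\Delta_t/\sigma)\le\mu^j(n+2)\log L=o(L)\quad\text{in case (F)},$$
$$\log(1/\Delta_t)\ge\mu^{-j}L-(n+2)\log L\to\infty\quad\text{in case (H)}.$$
In both cases $\Delta_n\to0$ uniformly, and $\Delta_t\ge2\Delta_{t-1}$ at every step.

Consider the event $\{Z_{t-1}\le\Delta_{t-1},\ Z_t>\Delta_t\}$. Up to probability $Ce^{-cL^2}$, we may assume $w_t,v_t\le\sigma L$. The event then forces $k(z_t)>\Delta_t/4$.

At an outlier, (11) bounds its probability by $C\sigma^2/\Delta_t^2\le C/L^2$. At a regular step it also forces $s(z_t,u_0)\le2\Delta_{t-1}$. The conditional density of $z_t$ is at most $C\sigma^{-d}$, so its probability is at most
$$C\sigma^{-d}\int\mathbf 1_{k(z)>\Delta_t/4}\ \mathbb P\big(s(z,u_0)\le2\Delta_{t-1}\big)\,dz\le C\,\frac{\sigma^{2-d}\Delta_{t-1}^{d'}}{\Delta_t^2}=\frac C{L^2}.$$

Summing over $t$ gives $\mathbb P(Z_n>\Delta_n)\le Cn/L^2\to0$. By (12), $T(K)>n$ for small $\sigma$. ∎

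### B.2 Proof of Theorem 2(a) and (b)

The argument is a random version of the classical length–area method. Let $n=T(K)$.

**Cells.** Partition $M$ into cells $Q$ with centres $x_Q$, such that $s(x,x_Q)\le\sigma$ on $Q$. In the radial case, use latitude bands of width comparable to $\sigma$, with centres on one meridian. Otherwise, use the Voronoi cells of a maximal $\sigma$-separated set. Put $s_Q=s(x_Q,u_0)$. In the radial case, sums over $Q$ include only the bands with $s_Q\le c_0$.

A *launch* from $Q$ is a regular step $t\le n$ with $u'_t\in Q$, and its *size* is $k(z_t)$. Let $n_Q$ be the number of launches from $Q$, and let $k_Q$ be their largest size, or $0$ if there are none. Note that $\sum_Qn_Q\le n$.

Put $h_Q(z)=C\sigma^{-d}e^{-c\operatorname{dist}(x_Q,z)^2/\sigma^2}$. By (3), conditionally on the past and on $u'_t$, the size of a launch is stochastically dominated by a variable with tail
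$$x\mapsto\min\Big(1,\int h_Q\mathbf 1_{k>x}\Big).$$
In the radial case this uses the invariance of $k$ to turn $u'_t$ onto the meridian. The second moment of the dominating variable is at most $\mathcal E_Q=\int h_Qk^2$, and
$$\sum_Q\mathcal E_Q\le C\sigma^{2-d'}. \tag{13}$$

For Voronoi cells, (13) follows from $\sum_Qh_Q\le C\sigma^{-d}$ and (11). For bands, $\sum_Qh_Q(z)\le C\sigma^{-2}e^{-c\operatorname{dist}(z,\Gamma)^2/\sigma^2}$, where $\Gamma$ is a meridian arc bounded away from the poles. The average of this bound over any parallel is at most $C/\sigma$, and $k$ is constant on parallels. This gives (13) again.

A cell may be visited many times before it produces a rare large jump. The next lemma controls this effect.

**Lemma 6.** *Let $U\ge0$ be a function of $u_0$ such that $\mathbb E[U\mathbf 1_E]\le C\sqrt{\mathbb P(E)}$ for every event $E$. Then $\mathbb E[Uk_Q]\le C\sqrt{\mathcal E_Q\,\mathbb E n_Q}$.*

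*Proof.* Let $\psi$ be the nonincreasing rearrangement on $(0,1)$ of the dominating variable, and put $c_i=\int_0^{1/i}\psi$. Then $ic_i\le c_1+\dots+c_i$. Also $\int_0^1(\psi-ic_i)_+\le c_i$, because $\psi\le ic_i$ on $[1/i,1)$.

If $k^{(i)}$ is the size of the $i$-th launch from $Q$, the first inequality gives
$$k_Q\le\sum_{i\le n_Q}\big(c_i+(k^{(i)}-ic_i)_+\big).$$
Whether a step is the $i$-th launch is decided before its innovation is drawn. The second inequality and Cauchy–Schwarz therefore give
$$\mathbb E[Uk_Q]\le2\sum_ic_i\,\mathbb E[U\mathbf 1_{n_Q\ge i}]\le C\Big(\sum_ic_i^2\Big)^{1/2}(\mathbb En_Q)^{1/2}.$$
Finally, by monotonicity and Hardy's inequality,
$$\sum_ic_i^2\le2\int_0^1\Big(\frac1x\int_0^x\psi\Big)^2dx\le8\int_0^1\psi^2\le8\mathcal E_Q. \qquad ∎$$

**Covering.** The intervals $[Z_{t-1},Z_t]$ with $Z_t>Z_{t-1}$ cover $(0,Z_n]$. At a launch from $Q$,
$$Z_{t-1}\ge s_Q-\sigma-w_t,\qquad Z_t\le s_Q+\sigma+k_Q .$$
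At an outlier, the interval has length at most $w_t+k(z_t)$, whose mean is at most $C\sigma$. Hence $(0,Z_n]$ is covered by the intervals $[s_Q,s_Q+k_Q]$, together with a set of mean length at most $Cn\sigma$.

**Part (a).** Here $d'=1$. Measure the part of the covering that lies in $[0,c_0]$, which cells with $s_Q>c_0$ do not meet. By (12), Lemma 6 with $U=1$, Cauchy–Schwarz and (13),
$$c_0/2\le\sum_Q\mathbb Ek_Q+Cn\sigma\le C\sqrt{n\sigma}+Cn\sigma.$$
Thus $n\ge c/\sigma$.

**Part (b).** Here $d'=2$. Measure the covering with $dx/(x+\sqrt\sigma)$. By (11), $\mathbb P(1/s_Q>x)\le C/x^2$, so $U=1/s_Q$ satisfies the hypothesis of Lemma 6. In the same way we obtain
$$\tfrac12\log\frac{c_0}{\sqrt\sigma}\le\sum_Q\mathbb E\frac{k_Q}{s_Q}+Cn\sqrt\sigma\le C\sqrt n+Cn\sqrt\sigma.$$
Thus $n\ge cL^2$. ∎
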